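# The Exact Risk of Shape-Constrained Regression using Sum of Squares Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curmei and Hall proved that polynomial regressors whose shape is certified by sums of squares are consistent. We determine the worst-case risk of their two estimators up to constant factors, for every dimension $n$, every degree and every level of the semidefinite hierarchy. The noise is Gaussian, and the feature density is bounded above and below. The regression function need not be differentiable. For Lipschitz convex functions, $n\ge5$, $m$ observations and effective degree $k$, the in-sample risk has exact order
$$k^{-3}+m^{-1/2}\min\{k,m^{1/n}\}^{n/2-2}.$$
The best degree therefore gives the rate $m^{-3/(n+2)}$. This is polynomially faster than the rate $m^{-2/n}$ of convex least squares, and polynomially slower than the minimax rate. We obtain the corresponding formulas for convex functions with Hölder gradients and for bounded-derivative regression, including the exact logarithmic factors in the critical dimensions. In every case, multipliers of degree comparable to that of the regressor give the same order of risk as the exact shape constraint, which is NP-hard to impose.

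**Keywords:** Polynomial regression, convex regression, sum of squares polynomials, rates of convergence, lower bounds

## 1 Introduction

We observe pairs $(X_1,Y_1),\dots,(X_m,Y_m)$, where $X_i$ lies in a box $B\subset\mathbb R^n$ and $Y_i$ is a noisy evaluation at $X_i$ of an unknown function $f$. After an affine change of variables, $B=[-1,1]^n$. The function $f$ belongs to one of two classes.

**Definition 1 (Convex functions).** Fix $L>0$ and $s\in[1,2]$. The class $\mathcal F_s$ consists of the convex $L$-Lipschitz functions on $B$ which, if $s>1$, are also continuously differentiable with $|\nabla f(x)-\nabla f(y)|\le L|x-y|^{s-1}$.

**Definition 2 (Bounded derivatives).** Fix real numbers $K_i^-<K_i^+$, $i=1,\dots,n$. The class $\mathcal F_K$ consists of the Lipschitz functions on $B$ with $K_i^-\le\partial_if\le K_i^+$ almost everywhere.

Curmei and Hall [5] estimate $f$ by minimizing
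$$\sum_{i=1}^m(Y_i-g(X_i))^2\tag{1}$$
over polynomials $g$ of degree at most $d$ whose shape is certified by sum of squares (sos) multipliers of degree at most $2r$. This is a semidefinite program, and its solutions are the *sum of squares estimators* (SOSEs). Their main statistical results [5, Theorems 3.1 and 3.2] state that the SOSEs converge to $f$, uniformly on compact subsets of the interior of $B$, as $m,d,r\to\infty$. In the convex case they assume $f\in C^2$.

Consistency does not tell us how the error depends on $d$ and $r$. In particular, it leaves open what is lost when the degree is too large, and whether a well-chosen degree improves on fitting over all convex functions when $f$ is not smooth. We answer these questions with matching upper and lower bounds.

### 1.1 Literature Review

Three lines of work are close to this paper.

The first is sos-based regression, which goes back to Magnani, Lall and Boyd [14]. The journal version [6] of [5] proves consistency at every fixed level of a hierarchy. It also shows that sos-convex polynomials are dense among polynomials convex over a box. These results are qualitative.

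The second concerns the convex least squares estimator (CLSE), which minimizes (1) over convex functions. The minimax squared error for Lipschitz convex regression has order $m^{-4/(n+4)}$, and for $n\ge5$ Kur and Putterman [10] attain it up to logarithms with a different, polynomial-time estimator. Han and Wellner [8] gave upper bounds for the bounded CLSE. Kur, Gao, Guntuboyina and Sen [9] proved that least squares is suboptimal for $n\ge5$.

The closest work to ours is by Wang [17]. For the CLSE with bounded values or slopes, it gives the exact orders $m^{-4/(n+4)}$, $\sqrt{\log m/m}$ and $m^{-2/n}$ for $n\le3$, $n=4$ and $n\ge5$ respectively. It also gives their analogues for Lipschitz least squares. Cheng and Zhang [4] show that the order $m^{-2/n}$ persists over smooth convex functions. These papers place no restriction on the degree, and their worst-case rates appear in our formulas as the limiting case $k\ge m^{1/n}$.

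The third is convex polynomial approximation. Shvedov [15] proved a first-order uniform estimate on convex bodies. Bondarenko, Prymak and Shevchuk [2] proved a second-order estimate on the ball. We need a sharp $L^2$ estimate on the box, together with an sos certificate of controlled degree.

### 1.2 Outline and Contributions

Section 2 recalls the estimators and states the approximation result. Section 3 contains our main results, Theorems 3.1 and 3.2, which give the exact order of the risk for all $d$ and $r$. They identify the optimal degree, and for $n\ge5$ they yield the rate $m^{-(s+2)/(n+2s)}$ over $\mathcal F_s$. They also show that the convex SOSE can be tuned to the minimax rate if and only if $n\le3$ or $s=2$. The supporting proofs are in Appendices A–C.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants. These constants may depend on $n,s,L,K$, the noise variance and the bounds on the feature density. They never depend on $m,d,r$ or $f$. We always take $m$ larger than a constant of the same kind.

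The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $B$. We identify a function with its vector of values at the $X_i$, and put
$$\langle u,u'\rangle_m=\frac1m\sum_iu(X_i)u'(X_i),\qquad \|u\|_m^2=\langle u,u\rangle_m.$$
Boxes are axis-parallel. For a box $R$, $|R|$ is its volume and $tR$ is its dilation by $t$ about its center.

## 2 Sum of Squares Approximations

### 2.1 Review of the Estimators

A polynomial matrix is an *sos matrix* if it equals $V(x)^TV(x)$ for some polynomial matrix $V$. The $1\times1$ case defines sos polynomials. A polynomial $g$ is *sos-convex* if its Hessian $H_g$ is an sos matrix. A polynomial or polynomial matrix is *certified at level $r$* if it has the form
$$S_0(x)+\sum_{i=1}^n(1-x_i^2)S_i(x),$$
where the $S_i$ are sos and have degree at most $2r$.

**Definition 3** ([5, Definitions 5 and 6]). Let $d\ge1$ and $r\ge0$.

- The estimator $\tilde g_{m,d,r}$ minimizes (1) over polynomials $g$ of degree at most $d$ such that $H_g$ is certified at level $r$.
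- The estimator $\tilde h_{m,d,r}$ minimizes (1) over polynomials $g$ of degree at most $d$ such that all $K_i^+-\partial_ig$ and $\partial_ig-K_i^-$ are certified at level $r$.

We also allow $r=\infty$, meaning that the shape constraint is imposed exactly on $B$. With $n$ part of the input, that problem is NP-hard for $d\ge3$ [5, Theorem 2.1].

When the degree is large, a minimizer need not be unique or even attained. Our results hold for every measurable choice of a feasible polynomial whose value in (1) is within $1$ of the infimum.

Define the *effective degree*
$$k=\min\{d,2r+2\}.\tag{2}$$
Every feasible polynomial has the required shape on $B$ and has degree at most $k+2$. Every sos-convex polynomial of degree at most $k$ is feasible for $\tilde g_{m,d,r}$.

### 2.2 Rates of Approximation

**Proposition 2.1.**

(i) *For $f\in\mathcal F_s$, there is an sos-convex $p$ of degree at most $k$ with $\|p-f\|_2^2\lesssim k^{-(s+2)}$.*

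(ii) *Let $F=|x|^2/2+\varphi$, where $\varphi$ is smooth on $\mathbb R^n$, supported in $B$, and satisfies $-I\preceq H_\varphi\preceq I$. There is an sos-convex $p$ of degree at most $k$ with $\|p-F\|_\infty\lesssim k^{-2}$.*

(iii) *For $f\in\mathcal F_K$, there is a $p$ feasible for $\tilde h_{m,d,r}$ with $\|p-f\|_\infty\lesssim k^{-1}$.*

The proof is in Appendix A.

## 3 Risk of the Sum of Squares-Based Estimators

**Assumption 1.** The $X_i$ are independent, with a common density on $B$ that is bounded above and bounded away from zero.

**Assumption 2.** We have $Y_i=f(X_i)+\nu_i$, where the $\nu_i$ are independent $N(0,\sigma^2)$ variables, independent of the features, and $\sigma>0$.

Let $q$ be the order of the derivative being constrained: $q=2$ for convexity and $q=1$ for bounded derivatives. Put
$$k_0=m^{1/(n+2q)},\qquad D=\min\{\max\{k,k_0\},\,m^{1/n}\},$$
and
$$w=w_q(m,k)=\begin{cases}m^{-2q/(n+2q)},&n<2q,\\[2pt] m^{-1/2}\sqrt{\log(2D/k_0)},&n=2q,\\[2pt] m^{-1/2}D^{n/2-q},&n>2q.\end{cases}\tag{3}$$
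In all cases $k_0^{-2q}\lesssim w\lesssim m^{-c}$ for some $c>0$.

**Theorem 3.1.** *Under Assumptions 1 and 2, for every $n\ge1$ and $s\in[1,2]$, uniformly in $d\ge1$ and $0\le r\le\infty$,*
$$\sup_{f\in\mathcal F_s}E\|\tilde g_{m,d,r}-f\|_m^2\ \asymp\ k^{-(s+2)}+w_2(m,k).\tag{4}$$

**Theorem 3.2.** *Under Assumptions 1 and 2, for every $n\ge1$, uniformly in $d\ge1$ and $0\le r\le\infty$,*
$$\sup_{f\in\mathcal F_K}E\|\tilde h_{m,d,r}-f\|_m^2\ \asymp\ k^{-2}+w_1(m,k).\tag{5}$$

Minimizing the right-hand sides over $k$ gives the following.

**Corollary 3.3.** *The best attainable orders of risk, and the effective degrees that attain them, are as follows.*

| Class | Dimension | Best order | Attained exactly when |
|---|---|---|---|
| $\mathcal F_s$ | $n\ge5$ | $m^{-(s+2)/(n+2s)}$ | $k\asymp m^{1/(n+2s)}$ |
| $\mathcal F_s$, $s<2$ | $n=4$ | $\sqrt{\log m/m}$ | $k\gtrsim(m/\log m)^{1/(2s+4)}$ |
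| $\mathcal F_2$ | $n=4$ | $m^{-1/2}$ | $k\asymp m^{1/8}$ |
| $\mathcal F_s$ | $n\le3$ | $m^{-4/(n+4)}$ | $k\gtrsim m^{4/((n+4)(s+2))}$ |
| $\mathcal F_K$ | $n\ge2$ | $m^{-2/(n+2)}$ | $k\asymp m^{1/(n+2)}$ |
| $\mathcal F_K$ | $n=1$ | $m^{-2/3}$ | $k\gtrsim m^{1/3}$ |

Write $\varrho$ for the right-hand side of (4) or (5), as appropriate. The bounds extend to points outside the sample.

**Corollary 3.4.** *For $f\in\mathcal F_s$ and a fixed compact set $C\subset\operatorname{int}B$,*
$$\int_C(\tilde g_{m,d,r}-f)^2=O_P(\varrho),\qquad\sup_C|\tilde g_{m,d,r}-f|=O_P(\varrho^{s/(n+2s)}).$$
*Over $\mathcal F_K$, (5) also holds with $\|\cdot\|_2$ in place of $\|\cdot\|_m$, and $\|\tilde h_{m,d,r}-f\|_\infty=O_P(\varrho^{1/(n+2)})$.*

In particular, these errors tend to zero in probability however $m,d,r$ tend to infinity.

**Remark 3.1.** Once $2r+2\ge d$, raising the level does not change the order of the risk, even at $r=\infty$. The proof of Theorem 3.1 uses only the two properties of the feasible set stated after (2). It therefore also covers the sos-convex fit, in which $S_1=\dots=S_n=0$.

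**Remark 3.2.** Our assumptions on $f$ are weaker than those of [5], but our assumptions on the features and the noise are stronger. The two-sided statement (4) concerns in-sample risk. We do not claim that the uniform rates in Corollary 3.4 are optimal.

The theorems follow from three lemmas. Write $\hat f$ for either estimator and $\mathcal F$ for the corresponding class. We say that nonnegative random variables $(U,V)$ *control the noise at $f$* if, almost surely,
$$\langle\nu,g-f\rangle_m\le U+V\|g-f\|_m\quad\text{for all feasible }g.\tag{6}$$

**Lemma 3.5.** *At every $f\in\mathcal F$, the noise is controlled by a pair with $EU+EV^2\lesssim\varrho$.*

**Lemma 3.6.** *Suppose that $n\ge2q$ and $k\ge k_0$. There are a function $f_0\in\mathcal F$, a pair $(U,V)$ controlling the noise at $f_0$, and a data-dependent feasible polynomial $p$ such that*
$$E\big[2\langle\nu,p-f_0\rangle_m-\|p-f_0\|_m^2-2U\big]\gtrsim w,\qquad EV^2\lesssim w.$$

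**Lemma 3.7.** *The worst-case risk is $\gtrsim k^{-(s+2)}+k_0^{-4}$ in the convex case, and $\gtrsim k^{-2}+k_0^{-2}$ in the bounded-derivative case.*

*Proof of Theorems 3.1 and 3.2.* Let $t=\|\hat f-f\|_m$. For any feasible $p$, comparing values of (1) and applying (6) gives
$$t^2+2\langle\nu,p-f\rangle_m-\|p-f\|_m^2\le2U+2Vt+1/m.\tag{7}$$

For the upper bounds, take the deterministic $p$ of Proposition 2.1(i) or (iii). The inner product then has mean zero, and $2Vt\le t^2/2+2V^2$. Lemma 3.5 gives $Et^2\lesssim\varrho$.

For the lower bounds, Lemma 3.7 suffices if $n<2q$ or $k<k_0$, since then $w\asymp k_0^{-2q}$. Otherwise, apply (7) to the objects of Lemma 3.6. The Cauchy–Schwarz inequality gives $w\lesssim\sqrt{w\,Et^2}+1/m$, so $Et^2\gtrsim w$. Together with Lemma 3.7, this completes the proof. □

Lemma 3.5 is proved in Appendix B, and the remaining statements in Appendix C. Several ideas in these proofs come from work on least squares without a degree restriction.

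- Comparing a nearly piecewise affine function with a quadratic is due to [9]. Comparisons without logarithmic losses appear in [17] and, for smooth functions, in [4].
- Wang [17] uses Moreau envelopes in dimension four. The same paper uses triangular waves for Lipschitz regression, following Peng.
- The multiscale perturbation is of the type used for optimal matchings [1] and in [17].
- Bounding a convex fit through sample points near the corners of a box follows [13, 5].

The additional task here is to capture the dependence on the degree in both directions. For upper bounds we use the shape constraint at scales above $1/D$ and the dimension of the polynomial space below that scale. For lower bounds we construct certified polynomials that fit the noise down to the same scale.

## A Proof of Proposition 2.1

We convolve with a squared polynomial kernel and add a small correction. For related uses of squared kernels and Chebyshev expansions, see [7]. For corrections by high-degree polynomials, see [11, 15, 2].

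In the bounded-derivative case, here and below, we subtract a linear function so that $K_i^\pm=\pm M_i$ with $M_i>0$. We may assume that $k$ is large, since otherwise a constant polynomial suffices.

Let $a=6n+8$, let $\ell$ be the largest odd integer with $4a(n+1)\ell\le k$, and put $b=a\ell$. With $T_\ell$ the Chebyshev polynomial, define
$$\Phi(z)=\prod_{i=1}^nc_\ell\left(\frac{T_\ell(z_i/4)}{\ell z_i/4}\right)^{2a},$$
where $c_\ell$ makes each factor integrate to one on $[-4,4]$. Thus $\Phi$ is even, and it is the square of a polynomial of degree at most $b$ in each variable.

The identity $|T_\ell(\sin\theta)|=|\sin\ell\theta|$ shows that $c_\ell\lesssim\ell$ and that each factor is $\lesssim\ell\min\{1,|\ell z_i|^{-2a}\}$ on $[-4,4]$. Hence
$$\int_B\Phi(z)|z|^t\,dz\lesssim k^{-t}\quad(0\le t\le2),\qquad\int_{4B\setminus B}\Phi\lesssim k^{1-2a}.\tag{8}$$

Fix a smooth function $0\le\chi\le1$, equal to one on $2B$ and supported in the interior of $3B$. Let $\zeta(x)$ be the vector of tensor products of Legendre polynomials of degree at most $b$ in each variable, orthonormal in $L^2(B)$. Put
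$$\Delta_zF(x)=\tfrac12\big(F(x+z)+F(x-z)\big)-F(x).$$

**Lemma A.1.** *There is a polynomial $P$ of degree at most $k$ such that $\|P\|_\infty\lesssim k^{12(n+1)}$ and $H_P-|\zeta|^2I$ is an sos matrix.*

*Proof.* We have $|\zeta(x)|^2=\prod_i\tau(x_i)$, where $\tau$ is sos, has degree $2b$, and is at most $(b+1)^2$ on $[-1,1]$. Set
$$\psi(t)=\tau(t)+\int_0^t(t-u)\big(2+\tau''(u)^2\big)\,du.$$
The univariate polynomials $\psi-\tau$ and $\psi''-1$ are nonnegative on $\mathbb R$, and hence sos. Also $\deg\psi\le4b$, and Markov's inequality gives $\psi\lesssim b^{12}$ on $[-1,1]$.

Let $Q=\sum_i\psi(x_i)$ and $P=Q^{n+1}$. Then
$$H_P=n(n+1)Q^{n-1}\nabla Q\nabla Q^T+(n+1)Q^n\operatorname{diag}(\psi''(x_i)),$$
so $H_P-Q^nI$ is an sos matrix. Expanding $Q^n$ with $\psi=\tau+(\psi-\tau)$ shows that $Q^n-\prod_i\tau(x_i)$ is sos. □

**Lemma A.2.** *Let $F$ be convex on $\mathbb R^n$ and $O(1)$-Lipschitz on $4B$. There is an sos-convex $p$ of degree at most $k$ such that*
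$$|p(x)-F(x)|\le\int_B\Phi(z)\Delta_zF(x)\,dz+O(k^{-2}),\qquad x\in B.\tag{9}$$

*Proof.* After mollifying at scale $k^{-2}$ and subtracting a constant, we may assume that $F$ is smooth and $F(0)=0$. The polynomial $p_1=\Phi*(\chi F)$ has degree at most $2bn$. It satisfies (9), by (8) and the evenness of $\Phi$.

The matrix $H_{\chi F}-\chi H_F$ is bounded and vanishes outside $3B\setminus2B$. So, for a constant $C$, the matrix $H_{\chi F}+C1_{3B\setminus2B}I$ is positive semidefinite everywhere. Its convolution with $\Phi$ is
$$H_{p_1}+C\omega I,\qquad\text{where }\ \omega=\Phi*1_{3B\setminus2B}.$$
This is an sos matrix. Indeed, $\Phi(x-y)=(c(y)^T\zeta(x))^2$ for a vector $c(y)$, and integration in $y$ produces a positive semidefinite Gram matrix.

Likewise $\omega=\zeta^TG\zeta$ with $G\succeq0$, and $\operatorname{tr}G=\int_B\omega\lesssim k^{1-2a}$ by (8). The polynomial $(\operatorname{tr}G)|\zeta|^2-\omega$ is sos. By Lemma A.1, $p=p_1+C(\operatorname{tr}G)P$ is therefore sos-convex. The added term is $O(k^{1-2a+12(n+1)})=O(k^{-3})$ on $B$. □

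*Proof of Proposition 2.1.* Part (ii) follows from (8), (9) and $\Delta_zF\le|z|^2$.

For (i), extend $f$ to $\mathbb R^n$ by the supremum $F$ of its supporting affine functions at interior points of $B$. This extension is convex and $L$-Lipschitz, but it may be less smooth than $f$. We claim that
$$\Delta_zF(x)\lesssim|z|^{(s+1)/2},\qquad x,z\in B.\tag{10}$$
This is clear if $s=1$ or $\sum_i|z_i|>1$. Otherwise, for $z\ne0$, put $\lambda=(\sum_i|z_i|)^{1/2}$, and write $f_y$ for the tangent affine function at $y$.

Fix an interior point $y$, and let $u=f-f_y\ge0$. For each $i$, choose a sign so that $y\pm\lambda e_i\in B$. By convexity, the values of $u$ at
$$(1-\lambda)x+\lambda y\qquad\text{and}\qquad(1-\lambda)x+\lambda(y\pm\lambda e_i)$$
both lie in $[0,u(x)+L\lambda^{s+1}]$. These points differ by $\pm\lambda^2e_i$ and are within $O(\lambda)$ of $x$. The mean value theorem and the Hölder condition give
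$$|\partial_iu(x)|\le u(x)/\lambda^2+C\lambda^{s-1}.$$
Consequently,
$$(f_y-f_x)(x\pm z)=-u(x)\mp\nabla u(x)\cdot z\le C\lambda^{s+1}.$$
Taking the supremum over $y$ and averaging over the two signs proves (10).

Next, normalizing $F(0)=0$ and using $\Delta_zF\ge0$, we have
$$\int_B\Delta_zF\le\int\chi\,\Delta_zF=\int F\,\Delta_z\chi\lesssim|z|^2.$$
If both $x\pm z$ lie in $B$, then $\Delta_zF(x)\lesssim|z|^s$. The other points $x\in B$ form a set of volume $O(|z|)$, on which we use (10). Thus
$$\|\Delta_zF\|_2^2\lesssim|z|^s|z|^2+|z|\,|z|^{s+1}\lesssim|z|^{s+2}.$$
Minkowski's inequality, (8) and (9) now give (i).

For (iii), assume $f(0)=0$, and let $F$ be $f$ composed with the coordinatewise projection onto $B$. Then $|\partial_iF|\le M_i$ almost everywhere. The polynomial $p_1=\Phi*(\chi F)$ satisfies $\|p_1-f\|_\infty\lesssim1/k$, and
$$M_i\pm\partial_ip_1=\Phi*\big(\chi(M_i\pm\partial_iF)\big)+E_i^\pm,\qquad E_i^\pm=M_i(1-\Phi*\chi)\pm\Phi*(F\partial_i\chi).$$
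The first term is sos. By (8), $\|E_i^\pm\|_\infty\lesssim k^{1-2a}$. Hence the coefficients of $E_i^\pm$ in the tensor Chebyshev basis $(T_\alpha)$ have absolute sum $O(k^{n+1-2a})$, which is at most $M_i/k$.

With $U_j$ the Chebyshev polynomials of the second kind and $U_{-1}=0$, we have
$$2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_i(1-x_i^2)U_{\alpha_i-1}(x_i)^2\prod_{j<i}T_{\alpha_j}(x_j)^2.$$
So $M_i/k+E_i^\pm$ has a certificate with multipliers of degree at most $4bn\le k-2\le2r$. It follows that $p=p_1/(1+1/k)$ is feasible, and it has the required accuracy. □

## B Proof of Lemma 3.5

### B.1 The design and local bounds

Put $v=(\log m)^2/m$. Let $\mathcal E$ be the event that every box $R\subset B$ with $|R|\ge v$ contains between $cm|R|$ and $Cm|R|$ sample points. For suitable constants, $P(\mathcal E^c)\lesssim1/m$. To see this, sandwich each such box between boxes of comparable volume with corners on a grid of mesh $m^{-2}$, and apply Chernoff's inequality to these polynomially many boxes.

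Outside $\mathcal E$ we always take $U=0$ and $V=\|\nu\|_m$, which adds $O(1/m)$ to $EV^2$. We work on $\mathcal E$ from now on.

Given $f$, let $\xi$ be the orthogonal projection of $\nu\in\mathbb R^m$ onto the span of $f$ and the polynomials of degree at most $k+2$. Conditionally on the features, $\xi$ is centered Gaussian with covariance at most $\sigma^2I$. For feasible $g$,
$$\langle\nu,g-f\rangle_m=\langle\xi,g-f\rangle_m,\qquad E\|\xi\|_m^2\lesssim D^n/m.\tag{11}$$

Let $\mathcal G$ be the class of convex $1$-Lipschitz functions $B\to[-1,1]$. We also regard it as a class on any box, by rescaling coordinates. By Bronshtein's theorem [3], for each $t>0$ it has a uniform $t$-net $\mathcal N_t\subset\mathcal G$ with
$$\log|\mathcal N_t|\lesssim t^{-n/2}.$$
We take $0\in\mathcal N_t$, and $\mathcal N_t=\{0\}$ for $t\ge1$. We use Dudley's entropy bound, the Sudakov–Fernique comparison and Gaussian concentration in their standard forms [12].

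**Lemma B.1.** *Suppose that $3R\subset B$ and $|R|\ge2^nv$. Let $f$ and $f+u$ be convex, with $f$ uniformly within $A$ of an affine function on $3R$. Then, on $R$,*
$$u=S_R(\gamma-\gamma'),\qquad\gamma,\gamma'\in\mathcal G,\qquad S_R=C\big(A+|R|^{-1/2}\|u1_{3R}\|_m\big).$$

*Proof.* Let $g$ be convex and put $S=|R|^{-1/2}\|g1_{3R}\|_m$. Rescale $R$ to $B$. Each unit cube in $3B$ contains a sample point where $|g|\lesssim S$. Points chosen in this way from the $2^n$ corner cubes have a convex hull containing $2B$, so $g\le CS$ on $2B$.

Choose another such point $x_0\in\frac12B$. For $x\in2B$, the point $x'=(3x_0-x)/2$ lies in $2B$, and $g(x)\ge3g(x_0)-2g(x')\ge-CS$. Thus $|g|\lesssim S$ on $2B$, and convexity makes $g$ $O(S)$-Lipschitz on $B$. Apply this to $f+u$ and to $f$, after subtracting the affine function. □

For such a box, define
$$\|\gamma\|_R=|R|^{-1/2}\|\gamma1_R\|_m,\qquad Z_R(\gamma)=|R|^{-1/2}\langle\xi,\gamma1_R\rangle_m.$$
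The process $Z_R$ is linear in $\gamma$. Its conditional variance is at most $\sigma^2\|\gamma\|_R^2/m\lesssim\sup_R|\gamma|^2/m$.

**Lemma B.2.** *Let $n\ge4$, $\varepsilon>0$ and $Z_R^*=\max_{\gamma\in\mathcal N_\varepsilon}|Z_R(\gamma)|$. Conditionally on features in $\mathcal E$, we have $E(Z_R^*)^2\lesssim I_R^2/m$, where*
$$I_R=\begin{cases}\varepsilon^{1-n/4},&n\ge5,\\ \sqrt{\log(2+1/\varepsilon)}+\log_+\big(\varepsilon^{-1}\sqrt{v/|R|}\big),&n=4.\end{cases}$$

*Proof.* For $n\ge5$, Dudley's integral is $\lesssim\int_0^\infty\max\{t,\varepsilon\}^{-n/4}dt\lesssim\varepsilon^{1-n/4}$.

For $n=4$, put $t=\max\{\varepsilon,\sqrt{v/|R|}\}$. Chaining from $\mathcal N_\varepsilon$ to $\mathcal N_t$ costs $O\big((1+\log(t/\varepsilon))/\sqrt m\big)$. It remains to bound the maximum over $\mathcal N_t$, and we may assume $t<1$.

Rescale $R$ to $B$, and extend each $\gamma\in\mathcal N_t$ to a convex $1$-Lipschitz function on $\mathbb R^4$. Its Moreau envelope
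$$\gamma^\sharp(z)=\min_x\big\{\gamma(x)+|x-z|^2/2\big\}$$
is $1$-Lipschitz, has a $1$-Lipschitz gradient, and is $O(1)$ on $3B$. For $x\in B$, let $z_\gamma(x)\in2B$ be $x$ plus a subgradient of $\gamma$ at $x$. At $z=z_\gamma(x)$ the minimum is attained at $x$. Together with the monotonicity of subgradients, this gives
$$\gamma_1(x)-\gamma_2(x)\le(\gamma_1^\sharp-\gamma_2^\sharp)(z_{\gamma_1}(x)),\qquad|z_\gamma(x)-z_\gamma(y)|\ge|x-y|.$$

Partition $2B$ into cubes $Q$ of side $\asymp\sqrt t$. The preimage of each cube under $z_\gamma$ has diameter $O(\sqrt t)$. Since $t^2|R|\ge v$, it contains $O(m|R|t^2)$ sample points. On $Q$, the function $\phi=\gamma_1^\sharp-\gamma_2^\sharp$ is within $O(t)$ of an affine function, so
$$\sup_Q\phi^2\lesssim t^{-2}\int_Q\phi^2+t^2.$$
Summing over $Q$, and repeating with $\gamma_1$ and $\gamma_2$ exchanged, yields
$$\|\gamma_1-\gamma_2\|_R^2\lesssim\int_{2B}\phi^2+t^2.$$

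Let $c_j(\gamma)$, $j\in\mathbb Z^4$, be the coefficients of $\chi\gamma^\sharp$ in the real Fourier basis of $3B$. Then $\sum_j(1+|j|)^4c_j(\gamma)^2\lesssim1$. Therefore
$$\|\gamma_1-\gamma_2\|_R^2\lesssim\sum_{|j|\le t^{-1/2}}\big(c_j(\gamma_1)-c_j(\gamma_2)\big)^2+t^21_{\gamma_1\ne\gamma_2}.$$
Compare $\sqrt m\,Z_R(\gamma)$ with $\sum_{|j|\le t^{-1/2}}c_j(\gamma)G_j+tG'_\gamma$, where all $G_j,G'_\gamma$ are independent standard Gaussians. The Sudakov–Fernique inequality gives
$$\sqrt m\,E\max_{\mathcal N_t}Z_R\lesssim\Big(\sum_{|j|\le t^{-1/2}}(1+|j|)^{-4}\Big)^{1/2}+t\sqrt{\log|\mathcal N_t|}\lesssim\sqrt{\log(2/t)}.$$
Since $0\in\mathcal N_t$, symmetry and Gaussian concentration give the second-moment bound. □

### B.2 A graded partition

Let $0<\eta,\rho\le1$ satisfy $\eta\rho\ge m^{-1/(n+1)}$. Define
$$\lambda(t)=\min\{1-|t|,\ \eta\rho+\operatorname{dist}(t,\rho\mathbb Z)\},\qquad\Lambda=\rho^{-1}\log(2/\eta)+\log m.$$
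Tile $(-1,1)$ by the maximal dyadic intervals $I$ with $4|I|\le\min_I\lambda$. Maximality and the fact that $\lambda$ is $1$-Lipschitz give
$$3I\subset(-1,1),\qquad3|I|\le\lambda\le11|I|\ \text{ on }3I.\tag{12}$$
In particular, the intervals $3I$ have bounded overlap.

Call $I$ *inner* if $|I|\ge\eta\rho/11$. The number of inner intervals is $\lesssim\int_{-1}^1dt/\max\{\lambda,\eta\rho\}\lesssim\Lambda$. On every other interval $\lambda=1-|t|$, so there are $O(1)$ of those of each length.

Let $\mathcal R$ be the set of $n$-fold products of these intervals that have volume at least $2^nv$. It contains every product of inner intervals. There are $O(\Lambda^{n-1}\log m)$ other products with all sides at least $1/m$. The products with a shorter side have total volume $O(1/m)$. Writing $\Omega$ for the part of $B$ not covered by $\mathcal R$, we obtain
$$|\mathcal R|\lesssim\Lambda^n,\qquad\sum_{R\in\mathcal R}1_{3R}\lesssim1,\qquad E\|\xi1_\Omega\|_m^2\lesssim|\Omega|\lesssim\frac{\Lambda^{n-1}\log^3m}{m}.\tag{13}$$
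If $\eta=\rho=1$, then $\lambda=1-|t|$. In that case we also have $\sum_R|R|^\beta\lesssim1$ for each fixed $\beta>0$.

### B.3 The convex case

Suppose that $f$ is convex and is within $A$ of an affine function on each $3R$, $R\in\mathcal R$. Let $u=g-f$ with $g$ feasible.

**Step 1: a general bound for $n\ge4$.** On each box apply Lemma B.1, and replace $\gamma,\gamma'$ by nearest elements of $\mathcal N_\varepsilon$. Bound the total replacement error by a single application of the Cauchy–Schwarz inequality. This gives
$$\langle\xi,u\rangle_m\le2\sum_R|R|^{1/2}S_RZ_R^*+C\varepsilon\|\xi\|_m\Big(\sum_R|R|S_R^2\Big)^{1/2}+\|\xi1_\Omega\|_m\|u\|_m.$$
By bounded overlap, (6) holds with
$$U=CA\Big(\sum_R|R|^{1/2}Z_R^*+\varepsilon\|\xi\|_m\Big),\qquad V=C\Big(\big(\textstyle\sum_R(Z_R^*)^2\big)^{1/2}+\varepsilon\|\xi\|_m+\|\xi1_\Omega\|_m\Big).$$
By (11), (13) and Lemma B.2,
$$EU\lesssim\frac A{\sqrt m}\Big(\sum_R|R|^{1/2}I_R+\varepsilon D^{n/2}\Big),\qquad EV^2\lesssim\frac1m\Big(\sum_RI_R^2+\varepsilon^2D^n+\Lambda^{n-1}\log^3m\Big).\tag{14}$$

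**Step 2: $n\ge5$, and $n=4$ with $s<2$.** Take $\eta=\rho=1$, $A\lesssim1$ and $\varepsilon=D^{-2}$. For $n\ge5$, (14) gives $EU\lesssim w$ and
$$EV^2\lesssim w^2\log^nm+m^{-1}\log^{n+2}m\lesssim w.$$

For $n=4$ we have $I_R\lesssim\sqrt{\log m}+\log(1/|R|)$, so $EU+EV^2\lesssim\sqrt{\log m/m}$. If $s<2$, fix $\beta$ with $1/8<\beta<1/(2s+4)$. When $k\le m^\beta$, this bound is $\lesssim k^{-(s+2)}$. When $k>m^\beta$, it is $\lesssim w$.

**Step 3: a finer partition for $n\ge4$.** Fix $\eta\in(0,1]$, and take $\rho=w^{1/4}$ and $\varepsilon=(\Lambda/D)^2$. Let $m$ exceed a threshold depending on $\eta$. We claim that
$$EU\lesssim A\sqrt w\,\log^3(2/\eta),\qquad EV^2\lesssim w\log^6(2/\eta),\tag{15}$$
with constants independent of $\eta$.

Here $m^c\lesssim\rho^{-1}\lesssim k_0\le D$. So the partition is defined, and $\Lambda\asymp\rho^{-1}\log(2/\eta)$. Both $\varepsilon^2D^n=\Lambda^4D^{n-4}$ and $\Lambda^{n-1}\log^3m$ are $\lesssim\Lambda^4mw^2$. For $n\ge5$, so is $\sum_RI_R^2\lesssim\Lambda^n\varepsilon^{2-n/2}$.

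For $n=4$, we have $\log(2+1/\varepsilon)\lesssim\log(2D/k_0)=mw^2$. The second term of $I_R$ is at most
$$\log_+(D^2\sqrt v)+\log_+\big(\Lambda^{-2}|R|^{-1/2}\big).$$
The first summand vanishes if $D\le m^{1/5}$ and is at most $\log\log m$ otherwise, so it is $\lesssim\sqrt m\,w$. The second is $O(\log(2/\eta))$ on products of inner intervals. It is $O(\log m)$ on the $O(\Lambda^3\log m)$ remaining boxes.

Thus, for all $n\ge4$,
$$\sum_RI_R^2\lesssim\Lambda^4mw^2\log^2(2/\eta).$$
Since $\sum_R|R|^{1/2}I_R\lesssim(\sum_RI_R^2)^{1/2}$, (14) gives (15).

For $f\in\mathcal F_2$ and $\eta=1$, we may take $A\lesssim\rho^2=\sqrt w$. This settles the case $n=4$, $s=2$.

**Step 4: $n\le3$.** Take $\eta=\rho=1$, $A\lesssim1$, $\delta=\sqrt w$ and $\theta_R=\min\{1,\delta|R|^{-1/4}\}$. Put
$$W_R=\theta_R^{-1}\sup\{Z_R(\gamma):\gamma\in\mathcal G-\mathcal G,\ \|\gamma\|_R\le\theta_R\}.$$
Dudley's bound gives $EW_R^2\lesssim\theta_R^{-n/2}/m$. The class $\mathcal G-\mathcal G$ is star-shaped about zero, so $Z_R(\gamma)\le W_R(\theta_R+\|\gamma\|_R)$ throughout it. By Lemma B.1, (6) holds with
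$$U=C\sum_R|R|^{1/2}\theta_RW_R,\qquad V=C\Big(\sum_RW_R^2\Big)^{1/2}+\|\xi1_\Omega\|_m.$$
Finally,
$$EU\lesssim\frac{\delta^{1-n/4}}{\sqrt m}\sum_R|R|^{1/4}\lesssim w,\qquad EV^2\lesssim\frac1m\Big(\delta^{-n/2}\sum_R|R|^{n/8}+\log^{n+2}m\Big)\lesssim w.$$

### B.4 The bounded-derivative case

Now $u=g-f$ is $O(1)$-Lipschitz. Partitioning $B$ into cubes of volume between $v$ and $Cv$ shows that, on $\mathcal E$,
$$\|u\|_2\lesssim\|u\|_m+v^{1/n},\qquad\|u\|_m\lesssim\|u\|_2+v^{1/n}.\tag{16}$$
Note that $v^{1/n}=o(\sqrt w)$, uniformly in $k$.

Fix $\theta\in(0,1]$ and put $1/\rho=\lceil1/(\theta\sqrt w)\rceil$. Let $h=\theta/D$ if $n\ge2$, and $h=\theta/m$ if $n=1$.

Expand $u=\sum_jc_j\phi_j$ in the orthonormal tensor cosine basis of $B$. The $\phi_j$ are uniformly bounded, and $\sum_j|j|^2c_j^2\asymp\|\nabla u\|_2^2$. Convolving the even periodic extension of $u$ with a Jackson kernel gives a function
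$$\sum_{|j|_\infty\le1/h}\lambda_jc_j\phi_j,\qquad|\lambda_j|\le1,$$
that is uniformly within $O(h)$ of $u$. The Cauchy–Schwarz inequality now yields
$$\langle\xi,u\rangle_m\le Ch\|\xi\|_m+CW\big(\|\nabla u\|_2+\rho^{-1}\|u\|_2\big),\qquad W^2=\sum_{|j|_\infty\le1/h}\frac{\langle\xi,\phi_j\rangle_m^2}{|j|^2+\rho^{-2}}.\tag{17}$$

Each numerator has mean $O(1/m)$. So $mEW^2$ is at most a constant times $\rho$, $\log(2+\rho/h)$ or $h^{2-n}$, according as $n=1$, $n=2$ or $n\ge3$. In all cases,
$$hE\|\xi\|_m\lesssim\theta w,\qquad EW^2\lesssim\theta^{-n}w^2.\tag{18}$$

Take $\theta=1$, and use $\|\nabla u\|_2\lesssim1$ and (16). Then $U=C(h\|\xi\|_m+W)$ and $V=CW/\rho$ control the noise, with $EU+EV^2\lesssim w$. This completes the proof of Lemma 3.5. □

## C Proofs of Lemmas 3.6 and 3.7 and Corollary 3.4

Let $p_0=|x|^2/2$ if $q=2$, and $p_0=0$ if $q=1$. Fix a smooth function $0\le\beta\le1$, supported in the interior of the half $\{x_1>1/2\}$ of $[0,1]^n$ and equal to one on some box. For a dyadic cube $Q\subset B$ of side $h$, let $\beta_Q$ be $h^q$ times the copy of $\beta$ rescaled to $Q$. Then $|\nabla^q\beta_Q|\lesssim1$ and $|\nabla^{q+1}\beta_Q|\lesssim1/h$.

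### C.1 A certified polynomial that fits the noise

**Lemma C.1.** *If $n\ge2q$ and $k\ge k_0$, there is a data-dependent feasible polynomial $p^*$, sos-convex if $q=2$, such that*
$$E\langle\nu,p^*\rangle_m\gtrsim w,\qquad\|p^*-p_0\|_\infty\lesssim\sqrt w.$$

*Proof.* Let $H$ be a large constant, and choose a power of two $h_0\in[H/D,2H/D)$. We use the dyadic cubes of sides $h=2^jh_0$, $0\le j<J$. Here $J=1$ if $n>2q$, and $J=\lfloor\log_2(2D/k_0)\rfloor$ if $n=2q$. All these sides are at most $2H/k_0$.

Split each $Q$ along the first coordinate into halves $Q^\pm$, with $\beta_Q$ supported in $Q^+$. Let $Q^0\subset Q^+$ be the copy of the box on which $\beta=1$. Call $Q$ *good* if the numbers $m_+,m_-,m_0$ of sample points in these three sets are within a factor two of their means. Since $mh^n\ge H^n$, each cube is good with probability at least $1/2$ when $H$ is large.

For good $Q$, let $\psi_Q\in\mathbb R^m$ be the Euclidean unit vector in the direction of $1_{Q^+}/m_+-1_{Q^-}/m_-$. Each $\psi_Q$ has sum zero and is constant on every finer cube, so these vectors are orthonormal. Conditionally on the features, the variables $G_Q=\psi_Q\cdot\nu$ are therefore independent $N(0,\sigma^2)$. Also
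$$\psi_Q\cdot\beta_Q\gtrsim h^q\sqrt{mh^n}.$$

Put $\mu=1$ if $q=2$, and $\mu=\min_iM_i$ if $q=1$. Let $\alpha=c\mu/\sqrt J$ for a small constant $c$. We build a function $\varphi$ from coarse to fine scales. Call a good cube $Q$ *active* if the sum $\varphi_Q$ of the terms added at coarser scales satisfies $|\nabla^q\varphi_Q|\le\mu/2$ throughout $Q$. For each active cube, add $\alpha\operatorname{sign}(G_Q)\beta_Q$. Considering the last active cube containing a given point shows that $|\nabla^q\varphi|\le\mu/2+C\alpha\le\mu$ everywhere.

Condition on the features. At the center of $Q$, $\nabla^q\varphi_Q$ is a sum of at most $J$ martingale differences of size $O(\alpha)$. Its oscillation on $Q$ is $\lesssim\alpha\sum_{j\ge1}2^{-j}$. By Chebyshev's inequality, a good cube is active with probability at least $1/2$ when $c$ is small.

The variable $G_Q$ is independent of the component of $\nu$ orthogonal to $\psi_Q$, and that component determines whether $Q$ is active. Hence the conditional expected contribution of a good cube to $\nu\cdot\varphi$ is
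$$\alpha\,P(Q\text{ active})\,E|G_Q|\,(\psi_Q\cdot\beta_Q).$$
Summing over cubes and averaging over the features gives
$$E\langle\nu,\varphi\rangle_m\gtrsim\frac1{\sqrt{Jm}}\sum_{j<J}(2^jh_0)^{q-n/2}=\sqrt{J/m}\;h_0^{q-n/2},\tag{19}$$
with a constant independent of $H$.

Let $p^*$ be the approximation to $p_0+\varphi$ given by Proposition 2.1(ii) or (iii). Its uniform error is $O(k^{-q})=O(D^{-q})$. Given the features, this error depends on $\nu$ only through its projection onto the $O(h_0^{-n})$ vectors $\psi_Q$. Therefore
$$|E\langle\nu,p^*-p_0-\varphi\rangle_m|\lesssim D^{-q}h_0^{-n/2}/\sqrt m\le H^{-q}h_0^{q-n/2}/\sqrt m.$$
Fix $H$ so large that this is at most half of the lower bound in (19). Then $E\langle\nu,p^*\rangle_m\gtrsim w$. Finally, $\|p^*-p_0\|_\infty\lesssim k_0^{-q}\lesssim\sqrt w$. □

### C.2 Proof of Lemma 3.6

**The convex case.** Let $\rho=w^{1/4}$ and $\eta\in(0,1]$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
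$$\psi''(t)=1\{\operatorname{dist}(t,\rho\mathbb Z)\le\eta\rho/2\}.$$
The function $f_0(x)=\kappa\sum_i\psi(x_i)$ belongs to $\mathcal F_s$ for a small constant $\kappa>0$ independent of $\eta$.

Since $\psi''-\eta$ is even, $\rho$-periodic and of mean zero, we have $|\psi(t)-\eta t^2/2|\le\eta\rho^2$. So the feasible polynomial $p=\kappa\eta p^*$ satisfies
$$E\langle\nu,p-f_0\rangle_m\gtrsim\eta w,\qquad\|p-f_0\|_\infty^2\lesssim\eta^2w.$$

Use the partition of Section B.2 with these $\eta$ and $\rho$. If $3I$ misses the support of $\psi''$, then $\psi$ is affine on $3I$. If it meets the support, then (12) gives $|I|\le\eta\rho/2$. We may therefore take $A\lesssim\eta^2\rho^2=\eta^2\sqrt w$ in (15). The first expectation in Lemma 3.6 is then at least
$$\big(c\eta-C\eta^2-C\eta^2\log^3(2/\eta)\big)w.$$
Fix $\eta$ small enough to make the bracket positive. The bound on $EV^2$ follows from (15).

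**The bounded-derivative case.** With $\theta$ and $\rho$ as in Section B.4, take
$$f_0(x)=\sum_iM_i\operatorname{dist}(x_i,2\rho\mathbb Z).$$
Let $u=g-f_0$ with $g$ feasible. Consider a segment $S$ in direction $i$ between consecutive multiples of $\rho$. On $S$, the derivative $\partial_if_0$ is constant and equal to $\pm M_i$, while $|\partial_ig|\le M_i$. So $u$ is monotone and $O(1)$-Lipschitz on $S$. For any $\eta\in(0,1]$, it follows that
$$\int_S(\partial_iu)^2\lesssim\sup_S|u|\lesssim\eta\rho+(\eta\rho)^{-1}\int_S|u|.$$
Summing over segments and integrating over the other coordinates gives $\|\nabla u\|_2^2\lesssim\eta+\|u\|_2/(\eta\rho)$. Hence
$$\|\nabla u\|_2\lesssim\eta^{1/2}+\eta^{-3/2}\rho^{-1}\|u\|_2.$$

Take $\eta=\theta^{n+2}$. By (16) and (17), for $m$ above a threshold depending on $\theta$, the noise is controlled by
$$U=C\big(h\|\xi\|_m+\eta^{1/2}W\big),\qquad V=C\eta^{-3/2}W/\rho.$$
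By (18), $EU\lesssim\theta w$ and $EV^2\le C_\theta w$.

The feasible set is convex and contains zero, so $p=\sqrt\theta\,p^*$ is feasible. Since $\|f_0\|_\infty\lesssim\theta\sqrt w$, we have $\|p-f_0\|_\infty^2\lesssim\theta w$. The first expectation in Lemma 3.6 is thus at least $(c\sqrt\theta-C\theta)w$. Fixing $\theta$ small completes the proof. □

### C.3 Proofs of Lemma 3.7 and Corollary 3.4

**Lemma C.2.** *Fix a compact set $C\subset\operatorname{int}B$ and $f\in\mathcal F_s$. With probability $1-O(1/m)$, every convex $g$ on $B$ satisfies*
$$\int_C(g-f)^2\lesssim\|g-f\|_m^2+m^{-4/(n+4)},$$
*where the constants may depend on $C$.*

*Proof.* It suffices to treat one fixed cube $R$ with $3R\subset B$. Dividing $u=g-f$ by $\max\{1,\|u\|_m\}$ keeps $f+u$ convex, so we may assume $\|u\|_m\le1$. On $\mathcal E$, Lemma B.1 places $u|_R$ in a fixed multiple of $\mathcal G-\mathcal G$.

With $\delta=m^{-2/(n+4)}$, this class has a uniform $\delta$-net of log-cardinality $O(m\delta^2)$. If an element $\gamma$ of the net has $\int_R\gamma^2\ge C_1\delta^2$, Chernoff's inequality gives $\|\gamma1_R\|_m^2\gtrsim\int_R\gamma^2$ with probability at least $1-e^{-cC_1m\delta^2}$. Take $C_1$ large, apply a union bound, and approximate $u$ by an element of the net. □

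*Proof of Lemma 3.7.*

**Step 1: the term $k_0^{-2q}$.** This is the classical minimax argument; compare [16]. Use the dyadic cubes of side $h\asymp1/k_0$ and the functions
$$\kappa\Big(p_0+c\sum_Q\omega_Q\beta_Q\Big),\qquad\omega_Q\in\{-1,1\}.$$
They belong to $\mathcal F$ when the constants $c$ and $\kappa$ are small. On $\mathcal E$ we have $\|\beta_Q\|_m^2\asymp h^{2q+n}\asymp1/m$. Under independent uniform signs, each cube therefore gives a two-point Gaussian problem with bounded signal-to-noise ratio and Bayes risk $\gtrsim1/m$. The total is $\gtrsim h^{-n}/m\asymp k_0^{-2q}$.

**Step 2: distance from polynomials.** Work in $L^2[-\frac12,\frac12]$, and let $e_j(t)=e^{2\pi ijt}$. Let $p$ be a complex polynomial of degree at most $k+2$ and norm one. The Legendre differential equation gives $\int(1-4t^2)|p'|^2\lesssim k^2$. Split $p=4t^2p+(1-4t^2)p$, and integrate the second part by parts. This yields
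$$|\langle p,e_j\rangle|\le5^{-1/2}+Ck/|j|.$$
So there is a constant $C_0$ such that, for $|j|\ge C_0k$, the squared distance from $e_j$ to these polynomials is at least $1/2$.

For $q=1$, take $j=\lceil C_0k\rceil$. One of $\sin(2\pi jt)/j$ and $\cos(2\pi jt)/j$ has squared distance $\gtrsim k^{-2}$ from the polynomials.

For $q=2$, put $J=\lceil k^{s-1}\rceil$ and $M=4\lceil C_0k^{2-s}\rceil$, and define
$$\phi_\vartheta(t)=\frac{t^2}2-\sum_{0<|j|<M}\frac{1-|j|/M}{(2\pi Jj)^2}\,e^{2\pi ij(Jt-\vartheta)},\qquad\vartheta\in[0,1].$$
Its second derivative is a Fejér kernel, with values in $[0,M]$, period $1/J$ and mean one. Thus $\phi_\vartheta$ is convex. The increment of $\phi_\vartheta'$ over an interval of length $x\le2$ is at most
$$\min\{Mx,\ x+1/J\}\le x+(Mx)^{s-1}J^{s-2}\lesssim x^{s-1}.$$
Also $|\phi_\vartheta'|\lesssim1$ on $[-1,1]$, because $\phi_\vartheta'-t$ is periodic with mean zero.

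Average over $\vartheta$ the squared distance from $\phi_\vartheta$ to the polynomials. The quadratic term does not affect this distance, and the cross terms vanish. The indices $M/4\le j\le M/2$ satisfy $Jj\ge C_0k$, so they contribute
$$\gtrsim M(JM)^{-4}\asymp k^{-(s+2)}.$$
Some $\vartheta$ therefore gives at least this squared distance.

**Step 3: conclusion.** Regard the function found in Step 2 as a function of $x_1$. A small constant multiple $f$ of it belongs to $\mathcal F$. By Fubini's theorem, the same lower bound holds for $\int_{\frac12B}(g-f)^2$, for every feasible $g$.

By Lemma C.2 or (16), the risk at $f$ is at least $ck^{-(s+2)}-Ck_0^{-4}$ in the convex case, and at least $ck^{-2}-Ck_0^{-2}$ in the bounded-derivative case. A suitable weighted average with the bound of Step 1 proves the lemma. □

*Proof of Corollary 3.4.* Let $u=\hat f-f$. The theorems and Markov's inequality give $\|u\|_m^2=O_P(\varrho)$. The integrated bound in the convex case then follows from Lemma C.2.

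Cover $C$ by cubes $R$ of side $h=c\varrho^{1/(n+2s)}$, with $c$ so small that $3R\subset B$. Their volume exceeds $2^nv$ for large $m$. On $\mathcal E$, Lemma B.1 gives
$$\sup_C|u|\lesssim h^s+h^{-n/2}\|u\|_m=O_P(\varrho^{s/(n+2s)}).$$

In the bounded-derivative case, $u$ is $O(1)$-Lipschitz on all of $B$. So, on $\mathcal E$, we have $\|u\|_\infty\lesssim h+h^{-n/2}\|u\|_m$ with $h=c\varrho^{1/(n+2)}$, which gives the uniform bound. The inequalities (16) hold on $\mathcal E$, and they hold outside $\mathcal E$ with $v^{1/n}$ replaced by $1$. Since $v^{2/n}+P(\mathcal E^c)=o(\varrho)$, the integrated and in-sample worst-case risks have the same order. □

## References

[1] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

[2] A. Bondarenko, A. Prymak, and I. Shevchuk. Convex polynomial approximation on the unit ball. arXiv:2611.21329, 2026.

[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

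[4] Z. Cheng and Z. Zhang. On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956, 2026.

[5] M. Curmei and G. Hall. Shape-constrained regression using sum of squares polynomials. Preprint version, arXiv:2004.03853.

[6] M. Curmei and G. Hall. Shape-constrained regression using sum of squares polynomials. *Operations Research*, 73(1):543–559, 2025.

[7] S. Gribling, E. de Klerk, and J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

[8] Q. Han and J. A. Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844, 2016.

[9] G. Kur, F. Gao, A. Guntuboyina, and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *The Annals of Statistics*, 52, 2024. arXiv:2006.02044.

[10] G. Kur and E. Putterman. Efficient minimax optimal estimators for multivariate convex regression. arXiv:2205.03368, 2022.

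[11] J. B. Lasserre and T. Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. *Mathematische Zeitschrift*, 256:99–112, 2007.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] E. Lim and P. W. Glynn. Consistency of multidimensional convex regression. *Operations Research*, 60(1):196–208, 2012.

[14] A. Magnani, S. Lall, and S. Boyd. Tractable fitting with convex polynomials via sum-of-squares. In *Proceedings of the 44th IEEE Conference on Decision and Control*, pages 1672–1677, 2005.

[15] A. S. Shvedov. Coconvex approximation of functions of several variables by polynomials. *Mathematics of the USSR-Sbornik*, 43(4):515–526, 1982.

[16] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10(4):1040–1053, 1982.

[17] X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.
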